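# Robust New Product Pricing over Any Horizon: With Commitment and Exact Sales Data, Heterogeneity Adds Only a Constant to Minimax Regret

Claude

*Autonomous unpublished manuscript*

A monopolist sells a new nonstorable product for $T$ periods to consumers with fixed valuations in $[0,1]$. She has no prior over the demand curve, posts one price per period, and observes the exact quantity sold. Regret is measured against the best uniform price. Handel and Misra (2015) showed that over two periods, consumer heterogeneity can reverse the direction of introductory pricing. We determine what heterogeneity costs at every horizon. (1) With commitment, minimax regret over *all* demand curves is $\log\log T-\log\log\log\log T+O(1)$, with logarithms to base two. The same formula holds when consumers are known to be identical, even if prices may be random. One deterministic policy attains it without knowing $T$. (2) Without commitment, every deterministic sequentially rational policy has regret $O(\log T)$. This order is attained by some such policies on some sets of feasible demand curves. With identical consumers, lack of commitment costs only a constant. (3) Heterogeneity does change the price path. A deterministic policy that guarantees $O(\log\log T)$ regret against all demand curves must, on one of them, both raise and cut its price $\Omega(\log T/\log\log\log T)$ times.

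*Keywords*: ambiguity; minimax regret; demand learning; commitment; new products

> *Firms do not spring into existence knowing the shape of their demand curves.*
> —Malladi (2025)

## 1. Introduction

### 1.1. Overview

Consider a manager who must price a new product with no trustworthy forecast of demand. Each price she tries reveals one point on the demand curve, and each poor price costs her profit. How much must she give up over the life of the product, and how should she experiment?

Handel and Misra (2015) pose this problem for a mass of consumers with stable valuations and a firm that knows only a set of feasible demand curves. They solve two periods. The introductory price lies above the static price when consumers are homogeneous, and below it when they are heterogeneous and the firm has ex ante information about them. Their analysis does not say whether such a firm eventually finds the right price, or at what cost.

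Heterogeneity would seem to make this search much harder. With identical consumers, profit has one peak followed by one cliff. With arbitrary valuations, it can have infinitely many nearly tied peaks, and cliffs of every size. We show that if sales are observed exactly and the firm can commit to a policy, all of this adds at most an absolute constant to minimax regret.

### 1.2. Robust Pricing and Learning

Bergemann and Schlag (2008) study static pricing under minimax regret, and Caldentey et al. (2017) study price paths under the same criterion. Eren and Maglaras (2010) and Bahamou et al. (2024) measure the value of finitely many exact demand observations for a later pricing decision. Malladi (2025) characterizes sequentially optimal experimentation under the maxmin criterion. Cesa-Bianchi et al. (2019) and Misra et al. (2019) consider randomly arriving consumers, where the firm must also overcome sampling noise.

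Three results on cumulative regret are closest to ours.

- Kleinberg and Leighton (2003) prove that minimax regret is $\Theta(\log\log T)$ for a *single* fixed valuation. We use their idea of raising the price in small steps whose size is roughly squared after each overshoot. Our lower bound sharpens their argument, which counts rejections scale by scale.
- Feng et al. (2026) study a platform with $n$ fixed traders on each side of a market and $d$-dimensional contexts. Their optimistic search has profit regret $O(nd\log\log T+n^2d\log d)$. For fixed $d$ this is $O(\log\log T+n)$ per trader, which gives no guarantee for a mass market.
- Ozaki and Liu (2026) prove that the optimistic method of Piyavskii (1972) and Shubert (1972) has bounded regret on noiseless Lipschitz functions of one variable. Our selection rule is of this type, and Lemma 2 is a one-sided counterpart of their packing argument. Their bound is proportional to the Lipschitz constant, which is infinite at a cliff.

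### 1.3. Contributions

Our main result (Theorems 1 and 2) determines minimax regret for arbitrary demand, with commitment and exact sales data, up to an additive constant. To our knowledge, no $O(\log\log T)$ bound uniform over demand curves was previously known. In a market of $n$ buyers, our policy loses at most $n(\log\log T+O(1))$ in total. The proof charges each overshoot to the consumers who stopped buying, and shows that the average consumer is charged essentially once per doubly exponential scale.

We then turn to the sequentially rational monopolist of Handel and Misra, who reoptimizes in every period. Theorem 3 shows that her regret against the best uniform price is always $O(\log T)$. No better order holds for all feasible sets and all sequentially rational policies.

Section 2 sets up the model, §3 presents the results, and §4 discusses their limits. The longer proofs are in the appendix.

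## 2. Monopoly Pricing Under Ambiguity

### 2.1. Model Setup and Informational Assumptions

A unit mass of consumers has valuation distribution $\mu$ on $[0,1]$, with mean $E[v]$. Marginal cost is zero. In every period, each consumer buys one unit if her valuation is at least the price. Demand is $D(p)=\mu[p,1]$ and profit is $\pi(p)=pD(p)$. Profit is upper semicontinuous, so it attains its maximum $\pi^*$. Write $\Delta(p)=\pi^*-\pi(p)$. We will often use the identity

$$\pi(y)-\pi(x)=(y-x)D(y)-x\,\mu[x,y),\qquad x\le y. \tag{1}$$

The monopolist knows only that $D$ belongs to a set $\Psi$. Let $\Psi_{\rm all}$ contain all demand curves, and let $\Psi_{\rm hom}$ contain those for which $\mu$ is a point mass. In period $t$ she charges $p_t$ and observes $D(p_t)$. A *policy* chooses each price, possibly at random, from past observations. Regret and minimax regret under commitment are

$$R_T=\sum_{t=1}^T\Delta(p_t),\qquad \mathrm{MMR}_T(\Psi)=\inf_{\text{policies}}\ \sup_{D\in\Psi}E[R_T].$$

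Throughout, $\log$ has base two, $\ln$ is the natural logarithm, $T\ge16$, and

$$K=\log\log T,\qquad \Lambda=K-\log\log K .$$

Handel and Misra also let the firm see who purchased. Theorems 1 and 2 hold in that case too. The upper bound uses only total sales, and in the lower bound all consumers act alike.

### 2.2. The Benchmark for Regret

Handel and Misra compare profit with perfect price discrimination. This *first-best regret* equals $R_T+T(E[v]-\pi^*)$. The added term vanishes for homogeneous consumers, and no policy can affect it. Over long horizons it hides the value of learning, as a consequence of the static solution of Bergemann and Schlag (2008).

**Lemma 1.** *On $\Psi_{\rm all}$, every policy has maximum expected first-best regret at least $T/e$. A fixed list of prices guarantees less than $(T+1)/e$.*

*Proof.* The curve $D(p)=\min\{1,1/(ep)\}$ has $E[v]=2/e$ and $\pi^*=1/e$, which proves the first claim.

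For the second, let $p_0=0$ and $p_k=(1+1/T)^{k-1-T}$ for $1\le k\le T+1$, so that $p_{T+1}=1$. Charge $p_1,\dots,p_T$. A consumer with $v\in[p_k,p_{k+1}]$ contributes at most $Tp_{k+1}-\sum_{i=1}^kp_i=Tp_1<(T+1)/e$. □

We therefore work with $R_T$. A bound on $R_T$ says that on each demand curve, first-best regret is within that bound of what a fully informed firm would incur.

## 3. Dynamic Monopoly Pricing Under Ambiguity

### 3.1. Minimax Regret with Homogeneous Preferences

**Theorem 1 (The Cost of Learning One Valuation).** *Every policy, randomized or not, has expected regret at least $\Lambda-10$ against some point mass at $v\in[1-1/K,1]$.*

*Proof.* See §A.1. □

To rule out a valuation $\delta$ above the true one, the firm must charge a rejected price within $\delta$ of the truth, and it must do so within about $1/\delta$ periods. In that time it is unlikely to come closer than about $\delta^2$. Each squaring of precision therefore costs a period without sales.

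### 3.2. Minimax Regret with Heterogeneous Preferences

**3.2.1. The Sweep Policy.** The prices charged so far divide $[0,1]$ into *cells* $[a,b)$. The last cell also contains $1$, and initially it is the only cell. For each cell $I$ the firm knows

$$\text{width } w(I)=b-a,\qquad \text{weight } h(I)=b\,\mu(I),\qquad \text{index } u(I)=b\,D(a).$$

The index bounds the profit available in the cell. The weight bounds the revenue that can be lost by raising the price across it. Disjoint cells inside $I$ have total weight at most $h(I)$, and $h([0,1])=1$.

For $j\ge1$, put

$$\rho_j=2^{2^j+2j},\qquad m_j=2^{2^j+j+4}.$$

A cell has *level* $0$ if $h<\rho_1w=16w$. It has level $j\ge1$ if $\rho_jw\le h<\rho_{j+1}w$. A high level means that many consumers have nearly the same valuation.

In any period $t$ with no sweep in progress, the firm selects a cell $[a,b)$ of largest index and takes one of three actions.

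1. **Hold.** If $w<1/t^2$, charge $a$.
2. **Bisect.** Otherwise, if the level is $0$, charge the midpoint.
3. **Sweep.** Otherwise, if the level is $j\ge1$, charge $a+iw/m_j$ for $i=1,\dots,m_j-1$ in successive periods. *Stop* as soon as a price $p$ gives $\pi(p)+(b-p)<\pi(a)$.

When a sweep stops at $p$, we call $[p-w/m_j,p)$ its *overshot piece*. The policy is deterministic and uses neither $T$ nor $\Psi$.

**3.2.2. Regret of the Sweep Policy.** Let $I_t=[a,b)$ be the most recently selected cell in period $t$. The cell containing an optimal price has index at least $\pi^*$, so

$$\pi^*\le u(I_t)\le\pi(a)+w(I_t). \tag{2}$$

Define the *apparent loss* $c_t=u(I_t)-\pi(p_t)$. By (2), $c_t\ge\Delta(p_t)$. We bound regret in three steps.

1. *Dispersed valuations are cheap to explore.* A poor result at one price rules out a proportionate range of higher prices.

**Lemma 2.** *A bisection has $c_t<17w(I_t)$. The sum of $\Delta(p_t)$ over all bisections is at most $34$.*

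2. *Little weight is swept twice at the same level.* Let $\mathcal C_j$ be the set of level-$j$ cells whose sweep begins by period $T$, with the last sweep run to its end. A member of $\mathcal C_j$ is *outermost* if it lies in no other member. Let $O_j$ be the total weight of the overshot pieces of the outermost members. These pieces are disjoint, so $O_j\le1$.

**Lemma 3.** *The set $\mathcal C_j$ is empty for $j>K+1$. The sum of $c_t$ over holds and sweeps up to period $T$ is at most $68+\sum_jO_j$.*

3. *The levels cannot all be expensive.* Losing a consumer costs almost $1$ only if her valuation is almost $1$. Few such consumers are overshot at the lowest levels.

**Lemma 4.** $\sum_jO_j\le\min\{\Lambda+9,\ E[v]K+2\}$.

The lemmas are proved in §§A.2–A.4. Lemmas 2 and 3 give

$$R_T\le102+\sum_{1\le j\le K+1}O_j. \tag{3}$$

**Theorem 2 (Heterogeneity Adds Only a Constant).** *Against every demand curve, the sweep policy has*

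$$R_T\le\min\{\Lambda+111,\ E[v]K+104\}.$$

*Consequently,*

$$\Lambda-10\le \mathrm{MMR}_T(\Psi_{\rm hom})\le \mathrm{MMR}_T(\Psi_{\rm all})\le\Lambda+111 .$$

*Proof.* Combine (3), Lemma 4, and Theorem 1. □

Suppose a firm is told the horizon, is told that all consumers are identical, and is allowed to randomize. Its guarantee improves on that of the sweep policy by at most a constant, however long the product lives.

**3.2.3. Ex Ante Information, Smooth Demand, and Noise.** In Handel and Misra's model, research before launch places consumer $i$'s valuation in $[v_L,v_{iH}]$. Suppose $v_L<v_{H-}\le v_{iH}\le1$ for all $i$, and let $\Psi_G$ be the resulting feasible set. Part (a) below shows that such research leaves the order of regret unchanged. Parts (b) and (c) show that dispersed valuations are easier to price than identical ones.

**Corollary 1.** (a) *For all large $T$,*

$$v_{H-}(\Lambda-10)\le\mathrm{MMR}_T(\Psi_G)\le E[v_{iH}]K+104 .$$

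(b) *If $\mu$ has a density bounded by $M\ge2$, the sweep policy has $R_T\le\log\log M+102$ for every $T$.*

(c) *If the optimal price $p^*$ is unique, the sweep policy has $\limsup_{T\to\infty}R_T/K\le p^*\mu(\{p^*\})$.*

*Proof.* (a) The upper bound follows from Theorem 2. For large $T$, all point masses in $[(1-1/K)v_{H-},v_{H-}]$ are feasible. Rescale Theorem 1, whose proof allows prices above the highest valuation.

(b) A swept level satisfies $\rho_j\le M$, so $j\le\log\log M$. Apply (3).

(c) A cell in $\mathcal C_j$ has $\Delta(a)\le w\le1/\rho_j$. By upper semicontinuity and uniqueness, it lies within some distance $r_j$ of $p^*$, where $r_j$ does not depend on $T$ and tends to $0$. Hence $O_j\le(p^*+r_j)\,\mu[p^*-r_j,p^*+r_j]$. This bound tends to $p^*\mu(\{p^*\})$, and (3) gives the claim. □

Exact observation is also a valid approximation to a large market with sampling noise.

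**Corollary 2.** *Suppose that in each period the firm observes only the purchase rate of $n$ consumers drawn independently from $\mu$. For known $n$ and $T$, some policy has*

$$E[R_T]=O\!\left(K+(T^2K\ln T/n)^{1/3}\right)$$

*uniformly over demand curves. If $n\ge T^2\ln T$, minimax regret on $\Psi_{\rm all}$ lies between $\Lambda-10$ and $\Lambda+115$.*

*Proof.* See §A.5. □

**3.2.4. The Direction of Prices.** Against a point mass at $v>0$, the sweep policy cuts its price only after a period without sales. By Theorem 2, this happens at most $K+104/v$ times. Heterogeneity forces many more reversals.

Let $D_0(p)=\min\{1,1/(2p)\}$, which earns $1/2$ at every price in $[1/2,1]$. A *window of size* $\beta$ is an interval $U=(a,a(1+2\beta)]\subseteq(1/2,1]$. Let $D_U$ equal $D_0(a)$ on $U$ and $D_0$ elsewhere. This demand curve has maximum profit $1/2+\beta$. Under $D_U$, a price outside $U$ loses at least $\beta$ and yields the same sales as under $D_0$. Hiding a peak in a flat profit curve is a standard device (see Kleinberg and Leighton 2003).

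**Proposition 1.** *Suppose a deterministic policy has $R_T\le R$ against every demand curve, where $R\ge1$. Against $D_0$, it makes at least $\lfloor\log T/(2\log(17R))\rfloor$ price increases and at least that many price cuts.*

*Proof.* Run the policy against $D_0$. Suppose $(a,b)\subseteq(1/2,1)$ contains none of the first $s\le T$ prices. Considering windows inside $(a,b)$ gives $s(b-a)/2\le R$.

After $t$ periods, each of $(1/2,3/4)$ and $(3/4,1)$ contains an unvisited interval of length at least $1/(8t)$. Put $A=\lfloor16R\rfloor+1\le17R$. If $At\le T$, both intervals must be visited by period $At$.

Thus each block of periods $(A^{i-1},A^i]$ with $A^i\le T$ contains prices on both sides of $3/4$. Every pair of consecutive blocks contains an increase and a cut. □

Neither pure skimming nor pure penetration is therefore close to optimal over a long horizon.

### 3.3. Minimax Regret Without Commitment

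Handel and Misra's monopolist chooses each price to minimize her maximum *remaining* regret, knowing that she will do so again later. Regret already incurred differs across feasible demand curves, and she disregards it. She may therefore abandon a plan that was optimal at launch (see also Hayashi 2011).

Let $\Psi(z)$ be the set of curves consistent with a history $z$, and consider only histories for which it is nonempty. For a deterministic policy $\sigma$, let $W(z,p)$ be the supremum over $\Psi(z)$ of current and future regret when $p$ is charged now and $\sigma$ is followed afterward. The policy is *$\varepsilon$-sequentially rational* if

$$W(z,\sigma(z))\le W(z,p)+\varepsilon\qquad\text{for all } z \text{ and } p .$$

It is *sequentially rational* if this holds with $\varepsilon=0$. For $\varepsilon>0$, such policies always exist by backward induction.

**Theorem 3 (The Cost of Reoptimizing).**

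(a) *For every $\Psi$, every $\varepsilon$-sequentially rational policy has $R_T\le35\log T+86+\varepsilon T$ against every $D\in\Psi$.*

(b) *If $\Psi\subseteq\Psi_{\rm hom}$, the bound improves to $\Lambda+111+\varepsilon T$.*

(c) *For all large $T$, there is a finite set $\Psi$ with $\mathrm{MMR}_T(\Psi)\le1/8$ on which some sequentially rational policy has maximum regret at least $(\ln T)/1024$.*

*Proof.* See §A.6. □

For homogeneous consumers the two benchmarks of §2.2 coincide. Part (b) and Theorem 1 thus give the value of the $T$-period version of Handel and Misra's homogeneous model, up to a constant.

In part (c), each period's manager is content to postpone testing a promising price. She ignores what the postponement has already cost, and these costs accumulate.

### 3.4. Summary of Results

**Table 1. Worst-Case Regret Against the Best Uniform Price, with Exact Sales Data**

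| Preferences | With commitment | Sequentially rational |
|---|---|---|
| Homogeneous | $\Lambda+O(1)$ | $\Lambda+O(1)$ |
| Heterogeneous | $\Lambda+O(1)$ | $\Theta(\log T)$ |

*Note.* Each entry is the worst case over feasible sets of the given type. The last column is also the worst case over sequentially rational policies.

## 4. Conclusion

A firm that observes sales exactly and can commit needs no assumption on the shape of demand. Its worst-case loss is within a constant of the loss from learning a single valuation. Heterogeneity matters in two other ways: it forces many price reversals, and it can make commitment valuable.

The analysis has three main limitations. First, we have not optimized the additive constants, and they exceed $\log\log T$ at any practical horizon. The results describe how regret scales and are not calibrated estimates. Second, Corollary 1(a) only brackets the leading constant under general ex ante information. Third, Theorem 3(c) uses a constructed feasible set and one particular policy. For sequentially rational pricing on $\Psi_{\rm all}$ itself, we know only that the order lies between $\log\log T$ and $\log T$.

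## Appendix

### A.1. Proof of Theorem 1

The claim is trivial for $K\le10$, so let $K>10$. Since $K\ge\Lambda$, we may assume that expected regret is at most $K$ for every $v\in[1-1/K,1]$.

Draw $v$ uniformly from $[1-1/K,1)$, independently of the policy's random seed. Let $J$ be the largest integer with $K^{9\cdot2^J}\le T$. Then $J\ge0$ and $\Lambda-\log9<J+1\le K$. Put

$$\delta_j=K^{6-9\cdot2^j},\qquad n_j=\lceil K^3/\delta_j\rceil .$$

Thus $\delta_{j+1}=\delta_j^2/K^6$, and $n_j\le2K^3/\delta_j\le T$ for $0\le j\le J$.

Let $A_j$ be the event that some price in $(v+\delta_{j+1},v+\delta_j]$ is charged. If $A_j$ fails, one of three events occurs.

(i) *$v>1-\delta_j$.* This has probability $K\delta_j\le K^{-2}$.

(ii) *$v\le1-\delta_j$, and none of the first $n_j$ prices lies in $(v,v+\delta_j]$.* With the same seed, the policy charges the same first $n_j$ prices against the valuation $v+\delta_j$. There it loses at least $\delta_j$ per period, and so at least $K^3$ in total. By Markov's inequality, this event has probability at most $K^{-2}$.

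(iii) *$v\le1-\delta_j$, and the first price in $(v,v+\delta_j]$ comes by period $n_j$ and lies in $(v,v+\delta_{j+1}]$.* Divide time into episodes, starting a new one after every rejected price. Given the seed and the history at the start of an episode, $v$ is uniform on an interval $[a,b)$, where $b$ is the smaller of $1$ and the lowest rejected price.

The price described in (iii) can be charged in this episode only if $b\ge v+\delta_j$, which requires $b-a\ge\delta_j$. The episode's prices follow a sequence fixed at its start. So $v$ must also lie within $\delta_{j+1}$ below one of at most $n_j$ specified numbers. The conditional probability is at most $n_j\delta_{j+1}/\delta_j\le2K^{-3}$.

Each rejection costs at least $0.9$, so the expected number of episodes is at most $1+K/0.9\le2K$. Event (iii) therefore has probability at most $4K^{-2}$.

Hence $\Pr(A_j)\ge1-6K^{-2}$. The events $A_0,\dots,A_J$ concern disjoint price ranges, so they give distinct rejections. Therefore

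$$E[R_T]\ge(1-1/K)(1-6K^{-2})(J+1)\ge J-1>\Lambda-10 .$$

Some value of $v$ does at least as badly as this average. □

### A.2. Proof of Lemma 2

Suppose $[a,b)$ is bisected at $p$ in period $t$. By (1) and (2),

$$c_t\le w+\pi(a)-\pi(p)\le w+h<17w .$$

Hence the interval $S(p)=(p,\,p+\Delta(p)/34)$ lies in $(p,b)$. It suffices to show that these intervals are pairwise disjoint, since their total length is then at most $1$.

Suppose $[a',b')$ is bisected later at $p'$. Since $p$ is by then a cell boundary, either $b'\le p$ or $a'\ge p$. In the first case, $S(p')$ lies to the left of $p$. In the second, (2) and (1) give

$$\pi^*\le\pi(a')+b'-a'\le\pi(p)+b'-p .$$

So $b'\ge p+\Delta(p)$ and $p'\ge p+\Delta(p)/2$. Thus $S(p')$ lies to the right of $S(p)$. □

### A.3. Proof of Lemma 3

A cell swept by period $T$ has $w\ge T^{-2}$ and $h\le1$. Its level satisfies $\rho_j\le T^2$, so $j\le K+1$. By (2), a hold has $c_t\le w<1/t^2$, so holds contribute less than $2$ in total.

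Regard the cells as a tree. The children of a cell are the cells produced by its bisection or its completed sweep.

*Step 1. One sweep.* Let $I=[a,b)$ be swept at level $j$. Let $p'$ be the last price of the sweep that does not trigger the stop, with $p'=a$ if there is none. The children of $I$ are:

- the *early pieces*, which make up $[a,p')$;
- the *final piece*, which starts at $p'$, has width $w/m_j$, and is the overshot piece if the sweep stops;
- the *remainder* $[p,b)$, if the sweep stops at $p$.

The remainder has index at most $\pi(p)+b-p<\pi(a)\le\pi^*$. By (2), it is never selected.

A price that does not trigger the stop earns at least $\pi(a)-w$, so its apparent loss is at most $2w$. By (1), a stopping price $p$ earns at least $\pi(p')-p\,\mu[p',p)$. Since $w\le h(I)/\rho_j$ and $m_j/\rho_j=2^{4-j}$, the total apparent loss of the sweep is at most

$$2m_jw+h(\text{overshot piece})\le2^{5-j}h(I)+h(\text{overshot piece}). \tag{4}$$

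The last term is zero if the sweep does not stop.

*Step 2. Most of the surviving weight moves up a level.* Call an early or final piece of $I$ a *setback* if its level is at most $j$. By (1) and the choice of $p'$,

$$a\,\mu[a,p')\le\pi(a)-\pi(p')+(p'-a)\le w .$$

The early pieces therefore have total weight at most $(a+w)\mu[a,p')\le2w$. If the final piece is a setback, its weight is less than $\rho_{j+1}w/m_j$. So the setbacks of $I$ have total weight at most

$$\Big(\frac2{\rho_j}+\frac{\rho_{j+1}}{\rho_jm_j}\Big)h(I)=\big(2^{1-2^j-2j}+2^{-j-2}\big)h(I)\le2^{-j-1}h(I). \tag{5}$$

*Step 3. Repeated sweeps at one level.* Let $H_j$ be the total weight of the members of $\mathcal C_j$. Let $N_j$ be the total weight of those that are not outermost. Outermost members are disjoint, so $H_j\le1+N_j$.

Take $I\in\mathcal C_j$ that is not outermost, and let $A$ be its closest strict ancestor in $\mathcal C_j$. On the path from $A$ down to $I$, let $Q$ be the first cell after $A$ with level at most $j$. Possibly $Q=I$.

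The parent of $Q$ has some level $i\ge j$, so it belongs to $\mathcal C_i$. The cell $Q$ is eventually selected, so it is not a remainder. Thus $Q$ is a setback of its parent. Assign $I$ to $Q$.

The members of $\mathcal C_j$ assigned to the same $Q$ are disjoint. Otherwise we would have $I\subsetneq I'\subseteq Q\subsetneq A$ with $I'\in\mathcal C_j$, contrary to the choice of $A$. Their total weight is therefore at most $h(Q)$, and (5) gives

$$N_j\le\sum_{i\ge j}2^{-i-1}H_i .$$

There are finitely many sweeps, so $H=\max_iH_i$ is finite. It satisfies $H\le1+H/2$. Hence $H_j\le2$ and $N_j\le2^{1-j}$ for every $j$.

*Step 4. Summation.* By (4), sweeps contribute at most

$$\sum_{j\ge1}\big(2^{5-j}H_j+N_j+O_j\big)\le64+2+\sum_jO_j .$$

Adding the holds proves the lemma. □

### A.4. Proof of Lemma 4

Let $x=1-E[v]$. The pieces counted in $O_j$ are disjoint and have width at most $1/\rho_j$. Hence

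$$O_j\le\int(v+1/\rho_j)\,d\mu=1-x+1/\rho_j . \tag{6}$$

Since $\sum_j1/\rho_j<1$, summing over $j\le K+1$ gives $\sum_jO_j\le E[v]K+2$.

For the other bound, put $\eta=K^{-1/2}$ and sort the pieces counted in $O_j$ by their right endpoint $p$. By Markov's inequality, those with $p\le1-\eta$ have total weight at most $\mu[0,1-\eta)\le x/\eta$.

If $p>1-\eta$, let $w$ be the width of the piece's parent. Since $p\le1-w/m_j$, we have $w<m_j\eta$. These parents are disjoint and lie within $(m_j+1)\eta$ of $1$. Each has weight less than $\rho_{j+1}$ times its width. Therefore

$$O_j\le x/\eta+2\rho_{j+1}m_j\eta . \tag{7}$$

Let $j_0=\lfloor\log\log K\rfloor-5$. If $j_0\le0$, then $\sum_jO_j\le K+1\le\Lambda+7$.

Otherwise $K\ge2^{64}$, so $j_0\le K^{1/4}$ and $j_0\sqrt K\le K-j_0$. For $1\le j\le j_0$,

$$\log(2\rho_{j+1}m_j)=3\cdot2^j+3j+7\le8\cdot2^j\le\tfrac14\log K .$$

Using (7) for $j\le j_0$ and (6) for $j>j_0$ gives

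$$\sum_jO_j\le j_0\big(x\sqrt K+K^{-1/4}\big)+(K+1-j_0)(1-x)+1\le K-j_0+3\le\Lambda+9.\qquad\square$$

### A.5. Proof of Corollary 2

Charge each price of the sweep policy for $\tau$ periods, and count each such block as one period of that policy. For the analysis, complete the last block. Put $\eta=\sqrt{\ln T/(n\tau)}$. By Hoeffding's inequality, with probability at least $1-2/T$ every block's purchase rate is within $\eta$ of true demand. Work on this event.

At a new price, report the block's purchase rate to the policy after truncating it to lie between the reports at the two neighboring prices. Use the report $1$ at price $0$, and the lower limit $0$ if no higher price has been charged. At a repeated price, keep the old report.

The reports are nonincreasing in price. By induction and the monotonicity of $D$, each is within $\eta$ of $D$. At the end, add an optimal price $p^*$ if it has not been charged, with $D(p^*)$ truncated in the same way.

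Some discrete demand curve $\tilde D$ passes through all these points, and its maximum profit is at least $\pi^*-\eta$. The policy behaves exactly as it would against $\tilde D$. Each period's regret under $D$ exceeds that under $\tilde D$ by at most $2\eta$. Theorem 2 then gives

$$E[R_T]\le\tau(\Lambda+111)+2\eta T+2 .$$

For the first claim, take $\tau=\lceil(T^2\ln T/(nK^2))^{1/3}\rceil$. For the second, take $\tau=1$. Theorem 1 still supplies the lower bound, because point masses generate no noise. □

### A.6. Proof of Theorem 3

*Parts* (a) *and* (b). Write $W(z)=W(z,\sigma(z))$, with $W=0$ after period $T$. For every price $p$,

$$W(z)\le\varepsilon+\sup_{D\in\Psi(z)}\big\{\Delta_D(p)+W(z')\big\},$$

where $z'$ extends $z$ by the observation $(p,D(p))$.

Apply this inequality repeatedly from the empty history, each time taking $p$ to be the sweep policy's next price. For any $\delta>0$, we obtain a history of the sweep policy and curves $D_1,\dots,D_T\in\Psi$ such that $D_t$ is consistent with the first $t$ observations and

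$$W(\varnothing)\le\varepsilon T+\delta+\sum_t\Delta_{D_t}(p_t).$$

This history is the one the sweep policy generates against $D_T$. Inequality (2) holds for every curve consistent with the data at the time of selection, so $\Delta_{D_t}(p_t)\le c_t$. Let $B$ be the total width of the bisected cells. By Lemmas 2 and 3,

$$\sum_tc_t\le17B+68+\sum_jO_j .$$

A cell strictly inside a bisected cell has at most half its width. Bisected cells with widths in the same range $(2^{-k-1},2^{-k}]$ are therefore disjoint. All have width at least $T^{-2}$, so $B\le2\log T+1$. Since $\sum_jO_j\le K+1\le\log T+1$, letting $\delta\to0$ proves (a).

If $D_T$ is a point mass, the cell containing it always has the strictly largest index. The bisected cells are then nested, so $B\le2$. Lemma 4 gives (b).

*Part* (c). We support a price path by the continuations that follow departures from it, as in the theory of finitely repeated games (Benoit and Krishna 1985).

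*Step 1. The feasible set.* Let $t_0=\lfloor\sqrt T\rfloor$ and $L=\lceil\log t_0\rceil$. For each *rank* $i=1,\dots,L$, take $2^i$ disjoint *coarse* windows of size $2^{-i-7}$. Also take $2T$ disjoint *fine* windows of size $1/(8T)$. Windows from different families may overlap.

Within each family, the endpoint ratios multiply to at most $e^{1/2}<2$. Each family therefore fits in $(1/2,1]$, with room to make all left endpoints distinct. Let $\Psi$ consist of the curves $D_U$ for all these windows.

Call a history *quiet* if all sales agree with $D_0$. Call a window *untested* if no price has fallen in it. At a quiet history, the feasible curves are those of the untested windows. Any other history reveals the left endpoint of $U$, and hence the curve. All policies below then charge the optimal price, which is sequentially rational.

A committed firm can test the coarse windows in order of rank and then charge $1/2$. It loses at most $2^{-i-7}2^{i+1}=1/64$ under a window of rank $i$, and at most $1/8$ under a fine window. Thus $\mathrm{MMR}_T(\Psi)\le1/8$.

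The window endpoints, together with $1/2$ and $1$, divide $(0,1]$ into finitely many left-open intervals. Prices in the same interval separate the same curves, and the right endpoint earns the most under every curve. Backward induction on the period and the set of feasible curves therefore yields a sequentially rational policy. Call it $\sigma_0$.

*Step 2. A floor and a target.* Put

$$f(t)=\frac{T-t+1}{8T},\qquad g(t)=f(t)+\sum_{t<s\le t_0}\frac1{512s}.$$

Any $T$ prices leave some fine window untested. At a quiet history in period $t$, maximum remaining regret is thus at least $f(t)$, whatever the firm does.

For large $T$ we have $t_0\le T/64$, and so

$$g(s-1)-g(s)\le\frac1{256t}\qquad\text{whenever } t\le t_0 \text{ and } \max\{t,2\}\le s\le T. \tag{8}$$

*Step 3. Plans.* Fix a quiet history at the start of a period $t\le t_0$. Let $j\ge1$ be least with $2^j\ge t$. Only $t-1$ prices have been charged, so some window $U$ of rank $j$ is untested. Its size $\beta$ is at least $1/(256t)$.

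Write $g(t)=\beta(\tau-t)+r$ with $\tau\ge t$ an integer and $0\le r<\beta$. The *plan* for this history prescribes the following prices while the history stays quiet.

- In period $\tau$, charge the price in $U$ that loses exactly $r$ under $D_U$.
- Before $\tau$, take an untested coarse window of lowest rank among those not contained in $U$, and test it at a price outside $U$.
- After $\tau$, test an untested coarse window of lowest rank.
- Charge $1/2$ whenever there is no such window.

Since $\tau=O(\sqrt T\log T)$, for large $T$ all coarse windows are tested by period $T/2$. Until then, $g(s)\ge f(s)\ge1/16$.

We claim that along the plan, remaining regret from any period $s\ge t$ is at most $g(s)$ under every untested window. There are four cases.

- Under $U$, it equals $g(t)-\beta(s-t)$, which is at most $g(s)$ by (8).
- Under a fine window, it is at most $f(s)$.
- A window of rank $i$ not contained in $U$ is tested within the first $2^{i+1}$ periods of the plan, because there are only $2^{i+1}-2$ windows of rank at most $i$. Remaining regret is at most $1/64$.
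- Any other coarse window lies strictly inside $U$, so its rank $i$ exceeds $j$ and its size is at most $\beta/2$. It is tested by period $\tau+2^{i+1}$. For $s>\tau$, remaining regret is at most $1/64$. For $s\le\tau$, it is at most
$$\tfrac{\beta}{2}(\tau-s+1)+\tfrac1{64}\le\tfrac12g(s)+\tfrac1{32}\le g(s).$$

*Step 4. The policy.* Start with the plan for the empty history. Suppose the firm departs from its current plan in period $s$ and the history stays quiet. If $s<t_0$, switch to the plan for the new history. If $s\ge t_0$, follow $\sigma_0$ from then on.

Histories governed by $\sigma_0$ satisfy sequential rationality. At a quiet history governed by a plan, following it gives maximum remaining regret at most $g(s)$, by Step 3.

A departure in a period $s\ge t_0$ gives at least $f(s)=g(s)$, by Step 2. For a departure in a period $s<t_0$, consider the window $U$ of the new plan, with size $\beta\ge1/(256(s+1))$. Under $D_U$ the firm loses at least $\beta$ in period $s$ and exactly $g(s+1)$ afterward. By (8), the total is at least $g(s)$.

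No departure is profitable, so the policy is sequentially rational. Under the window of the initial plan, its regret is

$$g(1)\ge\frac18+\frac{\ln(\sqrt T/2)}{512}\ge\frac{\ln T}{1024}.\qquad\square$$
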